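# Which satisficing measures can be attained out of sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an investor who does not know future returns can build a track record that scores as well as the best fixed portfolio chosen in hindsight. Returns are bounded but otherwise arbitrary, the aspiration level is a tradable benchmark, and the comparison is made over long horizons, up to an arbitrarily small tolerance. We answer this question for all law-invariant coherent satisficing measures, with no regularity assumption beyond their axioms. Such a measure is attainable if and only if each of its levels is a threshold on an expected concave utility, maximized over the size of the position, and the utilities at any two levels are either proportional or ordered by loss aversion. Attainability is also equivalent to a two-regime separation property together with a tolerance for rare losses. Within this class, the attainable lower bounds on success probability are exactly the suitable monotone transforms of a family that Brown and Sim gave as an example. Among measures generated by spectral risk measures, only those generated by conditional value-at-risk are attainable.

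**Keywords:** satisficing, aspiration levels, acceptability indices, out-of-sample performance, regret, portfolio separation.

## 1 Introduction

Brown and Sim [2] evaluate a risky position by its ability to reach an aspiration level. Their coherent satisficing measures (CSMs) share the scale invariance of success probability, but they also reward diversification and can be maximized by convex optimization. The class is very large, since every nested family of coherent risk measures generates one. It essentially coincides with the acceptability indices of Cherny and Madan [4].

The evidence in [2] is in sample, and that paper closes by leaving the out-of-sample performance of CSMs open. We study the model-free form of this question. An investor rebalances each period using only past returns. At the end, we apply the measure to her realized payoffs and compare the result with the in-sample optimum for the same periods. If she can approximately match that optimum whatever the returns, we call the measure *attainable*.

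For expected concave utility, such guarantees follow from online convex optimization [15]. For objectives that are not sums over periods, much less is known. Even-Dar, Kearns and Wortman [5] show that a fully invested learner cannot match the best Sharpe ratio or mean-variance score. Mannor, Tsitsiklis and Yu [9] and Kotłowski et al. [7] obtain impossibility results for other objectives. Even-Dar et al. [6] and Rakhlin, Sridharan and Tewari [11] give sufficient conditions for learning with non-additive objectives. None of these works determines which performance measures are attainable.

Satisficing has a feature that matters here. As in the separation theorem of [2], the investor can hold the benchmark itself. A constant change of exposure leaves her score unchanged, but she can vary her exposure over time, and so change the weight that different periods carry in her record. We determine exactly what this freedom achieves.

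Our contributions, all for law-invariant measures, are the following.

1. We characterize the attainable CSMs. Each level of such a measure is a threshold on $\sup_{a\ge0}\mathrm E f(aX)$ for a concave utility $f$. The utility may change between levels, but only if the higher one is at least as loss averse for small stakes as the lower one is for large stakes.

2. We show that attainability is equivalent to two static properties. One extends portfolio separation to a market with two regimes. The other says that a large loss is acceptable if it is rare enough.

3. We show that the attainable CSMs lying below success probability are, up to monotone transformation, those of Example 5 in [2]. We also show that conditional value-at-risk (CVaR) is the only spectral risk measure that can define a level of an attainable CSM.

Most of the work lies in necessity, where a utility must be extracted from the mere existence of a good strategy. Weber [13] obtains a utility when the acceptable distributions and the unacceptable ones are both closed under mixing. Our acceptance sets generally lack this property. We instead construct a local utility, in the spirit of Machina [8], and show that it governs a whole level of the measure. That step is related to the recovery of preferences from demand [10]. The use of a change of regime to defeat a learner comes from [5, 9].

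Our negative conclusions concern guarantees over all return sequences. They do not rule out good performance when returns are independent and identically distributed.

Section 2 defines attainability and gives examples. Section 3 states the representation and its consequences, and Section 4 gives the trading strategy. Proofs are in the Appendix.

## 2 Defining attainability

A *record* is a vector $X\in\mathbb R^N$, for some $N$, viewed as a random variable on $N$ equally likely states. Its entries are target premia, that is, payoffs in excess of the aspiration level. By replicating states, we may place any two records on a common space. For rational $\theta\in[0,1]$, we write $X\oplus_\theta Y$ for a record that follows $X$ on a fraction $\theta$ of the states and $Y$ on the rest.

**Definition 1** ([2])**.** A function $\rho$ from records to $[0,1]$ is a *law-invariant CSM* if it depends only on the distribution of the record and satisfies the following on each $\mathbb R^N$:

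1. $\rho(X)=1$ if $X\ge0$, and $\rho(X)=0$ if $X<0$.
2. $\rho$ is nondecreasing, and $\lim_{\epsilon\downarrow0}\rho(X+\epsilon)=\rho(X)$.
3. $\rho$ is quasi-concave.
4. $\rho(aX)=\rho(X)$ for $a>0$.

From now on, every CSM is law-invariant. Measures with another range are rescaled to $[0,1]$, and a measure defined on an atomless space is restricted to records. The *acceptance sets* of $\rho$ are
$$A_k=\{X:\rho(X-\epsilon)>k\text{ for some }\epsilon>0\},\qquad k\in[0,1).$$
They determine $\rho$ because, with $\sup\emptyset=0$,
$$\rho(X)=\lim_{\epsilon\downarrow0}\ \sup\{k:X+\epsilon\in A_k\}.\tag{1}$$

Consider $n$ assets over $T$ periods. Their returns in excess of the benchmark in period $t$ form a vector $r_t\in[-1,1]^n$. A *strategy* $\sigma$ chooses
$$w_t\in W_n=\Big\{w\in\mathbb R^n_+:\sum_iw_i\le1\Big\}$$
as a function of $r_1,\dots,r_{t-1}$, and holds the remainder in the benchmark. Its record is $X^\sigma=(w_t'r_t)_{t\le T}$. A fixed portfolio $w$ has record $X^w=(w'r_t)_{t\le T}$.

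**Definition 2.** A CSM $\rho$ is *attainable* if, for every $n$ and $\delta>0$, there is an $\eta>0$ such that, for all sufficiently large $T$, some strategy guarantees
$$\rho(X^\sigma-\eta)\ \ge\ \sup_{w\in W_n}\rho(X^w-\delta)-\delta\qquad\text{for all }r_1,\dots,r_T.\tag{2}$$

The margin $\eta$ may be small, but it may not vanish with $T$. Without it, the investor could hold only the benchmark and score $\rho(0)=1$. It plays the same role as the expected return requirement in the portfolio problem of [2].

**Remark 1.** Allowing short sales, with $\|w\|_1\le1$, does not change which measures are attainable. In one direction, add the negative of each asset to the market. In the other, given a strategy that shorts, hold $w_t^+$ and report to the strategy a return of $1$ on each asset it shorted. Our payoff is at least its reported payoff, and the reports only improve each long-only portfolio.

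Randomization does not help either. Suppose that (2) fails with probability at most $\eta/4$ on each fixed sequence. By quasi-concavity, holding the expected portfolio then guarantees (2) with margin $\eta/2$.

### 2.1 Scale-optimized utilities

A *utility* is a concave, nondecreasing function $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f'(0+)>0$. We define
$$V_f(X)=\sup_{a\ge0}\mathrm Ef(aX),\qquad \lambda_0(f)=\frac{f'(0-)}{f'(0+)},\qquad \lambda_\infty(f)=\frac{f'(-\infty)}{f'(+\infty)}.$$
Then $1\le\lambda_0(f)\le\lambda_\infty(f)\le\infty$, and $\lambda_0(f)$ is finite. These two ratios measure loss aversion for small and for large stakes. Functionals of the form $V_f$ also appear as generalized Sharpe ratios [3].

For $1\le\gamma<\infty$, let
$$O_\gamma=\{X:\mathrm EX^+>\gamma\,\mathrm EX^-\}.$$
Note that $O_\gamma=\{V_f>1\}$ for $f(x)=x^+-\gamma x^-$, a utility with $\lambda_0=\lambda_\infty=\gamma$.

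### 2.2 Examples

**Example 1 (One utility).** The function $\lim_{\epsilon\downarrow0}V_f(X+\epsilon)$, once rescaled, is a CSM. Its acceptance sets are $\{V_f>c\}$ for $0\le c<\sup f$, the largest being $O_{\lambda_0(f)}$. The case $\sup f=1$ is Example 5 of [2]. Up to increasing transformations, we obtain:

- the CVaR measure of [2] from $f(x)=\min\{x,1\}$;
- the monotone Sharpe ratio [14] from $f(x)=1-((1-x)^+)^2$;
- Stutzer's index [12] from $f(x)=1-e^{-x}$;
- the Sortino ratio from $f(x)=x-(x^-)^2$.

**Example 2 (Changing utilities).** The gain-loss ratio [1] has acceptance sets $O_\gamma$, so it uses a different utility at every level. The two patterns can be combined. For instance, use $O_\gamma$ for $\gamma\le2$, and then the sets $\{V_f>c\}$ with $f(x)=\min\{2x,x,1\}$.

**Example 3 (Spectral measures).** Let $\Psi:[0,1]\to[0,1]$ be continuous and concave, with $\Psi(0)=0$ and $\Psi(1)=1$. Let $q_X$ be the quantile function of $X$, and put
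$$S_\Psi=\Big\{X:\int_0^1q_X\,d\Psi>0\Big\}.$$
The choice $\Psi(u)=\min\{u/\alpha,1\}$ gives $\{\mathrm{CVaR}_\alpha<0\}$. The indices MINVAR, MAXVAR, MAXMINVAR and MINMAXVAR of [4] have acceptance sets of the form $S_\Psi$. So does the ratio of expected value to CVaR.

## 3 A representation of attainability via utilities

We first isolate two properties that make no reference to trading over time.

**Definition 3.** A CSM *separates across regimes* if the following holds. Let $X_1,X_2$ be records on a common space, let $\theta\in(0,1)$ be rational, and suppose that $X_i\oplus_\theta H_i\in A_{k_i}$ for $i=1,2$. Then there are a nonnegative combination $Z$ of $X_1$ and $X_2$, and numbers $a_1,a_2\ge0$, such that
$$Z\oplus_\theta a_iH_i\in A_{k_i},\qquad i=1,2.$$
A CSM *tolerates rare losses* if, for every $k$ and $M>0$, we have $(-M)\oplus_p1\in A_k$ for some rational $p>0$.

Under separation, the portfolio for the first regime can be chosen without knowing which second regime will follow. Only the later exposure needs to adapt.

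**Theorem 1.** *For a law-invariant CSM $\rho$, the following are equivalent.*

*(a) $\rho$ is attainable.*

*(b) $\rho$ separates across regimes and tolerates rare losses.*

*(c) There are utilities $\{f_k:k\in[0,1)\}$ such that*
$$A_k=\{X:V_{f_k}(X)>1\}\tag{3}$$
*and, whenever $k<l$,*
$$f_k\text{ and }f_l\text{ are proportional,}\quad\text{or}\quad\lambda_\infty(f_k)\le\lambda_0(f_l).\tag{4}$$

*Proof.* See Appendix. ∎

Thus every attainable CSM is assembled from pieces like those in Examples 1 and 2. Each utility occupies an interval $[\lambda_0,\lambda_\infty]$ of loss aversion. The intervals of non-proportional utilities meet at most at endpoints, and they move upward with the satisficing level.

It matters that utilities are finite on the whole line. The optimal growth rate $\sup_a\mathrm E\log(1+aX)$ is at most $\log(1+1/M)$ on $(-M)\oplus_p1$. It does not tolerate rare losses, so the measure it defines is not attainable.

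### 3.1 Lower bounds on success probability

A main use of CSMs in [2] is to bound the probability of reaching the target. For such measures, a single utility suffices.

**Theorem 2.** *Let $\rho$ be a law-invariant CSM with $\rho(X)\le\mathbb P\{X\ge0\}$ for all records. Then $\rho$ is attainable if and only if*
$$\rho(X)=\lim_{\epsilon\downarrow0}\ \phi\Big(\sup_{a\ge0}\mathrm Ef\big(a(X+\epsilon)\big)\Big)$$
*for a utility $f$ with $\sup f=1$ and a nondecreasing $\phi:[0,1]\to[0,1]$ with $\phi(v)\le v$ and $\phi(1-)=1$.*

*Proof.* See Appendix. ∎

### 3.2 CVaR measure

Brown and Sim single out the CVaR measure as the largest law-invariant, quasi-concave lower bound on success probability. Attainability singles it out in a second way.

**Theorem 3.** *If $S_\Psi$ is an acceptance set of an attainable CSM, then $\Psi(u)=\min\{u/\alpha,1\}$ for some $\alpha\in(0,1]$. Conversely, a CSM whose acceptance sets all have this CVaR form is attainable.*

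*Proof.* See Appendix. ∎

In particular, none of the four indices from [4] in Example 3 is attainable. Neither is the ratio of expected value to $\mathrm{CVaR}_\alpha$ for $\alpha<1$.

## 4 Portfolio selection using attainable CSMs

We use the following result of Zinkevich [15]. Suppose that concave functions with uniformly bounded supergradients arrive one at a time on a compact convex set. Then projected online gradient ascent earns an average reward within $O(T^{-1/2})$ of that of the best fixed point. The constant depends only on the diameter of the set and the bound on the supergradients.

For one utility, this is nearly all that is needed. With several, the investor does not know which level the market will allow. She pursues all of them at once, with much larger stakes on the higher levels.

**Algorithm 1.**

**Input:** utilities satisfying (3) and (4), a tolerance $\delta$, and constants $L>0$ and $M\ge2$.

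**Output:** portfolios $w_1,\dots,w_T$.

1. Let $K=\{0,\delta,2\delta,\dots\}\cap[0,1)$. List the utilities $f_k$, $k\in K$, in order of $k$, omitting any that is proportional to an earlier one. Call the list $u_1,\dots,u_m$.
2. For each $j$, run online gradient ascent on $L\cdot W_n$ with rewards $w\mapsto u_j(w'r_t)$. Let $w_t^j$ be its choice.
3. Hold $w_t=\sum_jM^jw_t^j\big/\big(L\sum_jM^j\big)$.

**Theorem 4.** *Suppose that (3) and (4) hold. For every $n$ and $\delta>0$, there are $L$, $M$ and $\eta>0$ such that Algorithm 1 guarantees (2) for all sufficiently large $T$.*

*Proof.* See Appendix. ∎

The lower levels do little harm because their stakes are small. The higher levels do little harm because of (4): a record that breaks even for a more loss averse utility can be added at any scale.

## Appendix: Proofs

### Preliminaries

Topological statements refer to a fixed $\mathbb R^N$ with the maximum norm.

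**Acceptance sets.** Each $A=A_k$ is a law-invariant, open, convex cone. It is closed under increasing entries, contains every $X>0$, and omits $0$. If $X\in A_k$, then $\rho(X-\delta)-\delta>k$ for all small $\delta>0$.

Averaging over permutations shows that $A$ and its closure are closed under *averaging*, by which we mean replacing a record by its mean on each cell of a partition. Hence $\mathrm EX>0$ on $A$.

The function $\pi(X)=\sup\{t:X-t\in A\}$ is $1$-Lipschitz, with $A=\{\pi>0\}$ and $\partial A=\{\pi=0\}$. So each line $X+\mathbb R$ meets $\partial A$ exactly once. In particular, $\partial A$ is homeomorphic to $\mathbb R^{N-1}$, and $\partial A\setminus\{0\}$ is connected when $N\ge3$.

A *price* for $A$ is a record $h\ge0$ with $\mathrm Eh=1$ and $\mathrm E(hY)>0$ for every $Y\in A$ on the same space. By averaging, this property depends only on the distribution of $h$. The constant $1$ is a price.

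Each $B\in\partial A$ has a *supporting* price, one with $\mathrm E(hB)=0$. It can be chosen to be a nonincreasing function of $B$. To see this, first average $h$ over the permutations that fix $B$. If we then had $B_i<B_j$ and $h_i<h_j$, exchanging $B_i$ and $B_j$ would give a boundary point of negative price.

**Utilities.** Let $G(X)=\mathrm EX^+/\mathrm EX^-$ when $\mathrm EX^->0$, and put
$$R_f=\{X:\mathrm EX^->0,\ G(X)<\lambda_\infty(f)\}.$$
This set is open, and is closed under subtracting positive constants. We use four facts.

**(U1)** By concavity, $f(x)\le f'(0+)(x^+-\lambda_0x^-)$. Differentiating at $a=0$ gives $\{V_f>0\}=O_{\lambda_0}$.

**(U2)** If $\lambda_\infty<\infty$, then $f(x+y)\ge f(x)+f'(+\infty)(y^+-\lambda_\infty y^-)$. Hence $V_f=\infty$ on $O_{\lambda_\infty}$.

**(U3)** On $R_f$, the concave function $a\mapsto\mathrm Ef(aX)$ has negative limiting slope. Its maximizers therefore exist and are locally bounded, so $V_f$ is finite and locally Lipschitz on $R_f$. If $X\in R_f$ and $V_f(X)>0$, then $V_f(X+t)>V_f(X)$ for $t>0$, because $f$ is strictly increasing on $(-\infty,0]$.

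**(U4)** For rational $\theta\in(0,1)$,
$$\sup_{a,b\ge0}V_f(aX\oplus_\theta bY)=\theta V_f(X)+(1-\theta)V_f(Y).$$

### Theorem 1: (a) implies (b)

**Separation.** Scale $X_1,X_2,H_1,H_2$ by a common factor so that their entries lie in $[-1,1]$. Choose $\delta$ with $\rho((X_i\oplus_\theta H_i)-\delta)-\delta>k_i$ for $i=1,2$. Take $\eta$ and $\sigma$ from Definition 2, with $n=2$ and $T$ large and suitably divisible.

Market $i$ is dealt from two decks, one after the other.

- The first deck has $\theta T$ cards, equally many for each state $\omega$ of $(X_1,X_2)$. Such a card gives the returns $(X_1(\omega),X_2(\omega))$.
- The second deck has $(1-\theta)T$ cards, equally many for each state $\omega$ of $H_i$. Such a card gives the returns $(H_i(\omega),H_i(\omega))$.

In any order of the cards, asset $i$ has record $X_i\oplus_\theta H_i$. Hence $X^\sigma-\eta/2\in A_{k_i}$. Index this record by cards instead of periods, and take its expectation over independent uniform shuffles. By convexity, the result lies in $A_{k_i}$.

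Consider a deck with $D$ cards and $N$ states. The expected portfolio held when a given card of state $\omega$ is drawn is
$$\bar w(\omega)=\frac ND\sum_t\mathrm E\big(w_t\,p_t(\omega)\big),$$
where $p_t(\omega)$ is the share of $\omega$ among the remaining cards. When $j$ cards remain, this share has mean $1/N$ and variance at most $1/(4j)$. With $\bar w=D^{-1}\sum_t\mathrm Ew_t$, we obtain
$$\|\bar w(\omega)-\bar w\|_1\le\frac ND\sum_{j=1}^D\frac1{2\sqrt j}\le\frac N{\sqrt D},$$
which is below $\eta/2$ for large $T$.

For the first deck, $\bar w$ does not depend on $i$. Put $Z=\bar w_1X_1+\bar w_2X_2$. For the second deck, let $a_i$ be the sum of the entries of $\bar w$. Monotonicity gives $Z\oplus_\theta a_iH_i\in A_{k_i}$.

**Rare losses.** Fix $A=A_k$. We first show that $A$ allows some loss. Take two assets and $\delta<\min\{1/2,1-k\}$. In period one, give the return $-1$ to an asset with the larger holding. Let all other returns be $1/2$. One asset has the constant record $1/2$, so $X^\sigma-\eta/2\in A$, and this record has a negative entry. Averaging its other entries, rescaling and using monotonicity, we find $b\in(0,1]$ and $p>0$ with $(-b)\oplus_p1\in A$.

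Suppose that tolerance fails at level $k$ for some $M\ge1$. Averaging all entries of a record except the worst shows that
$$\max X^-\le2M\,\mathrm EX^+\qquad\text{for all }X\in A.\tag{5}$$
Put
$$C=4M/b,\qquad d=\lceil\log_2(2C)\rceil+1,\qquad\beta=1/(2Cd),\qquad n=\lfloor1/\beta\rfloor+1.$$
Choose $\zeta\in(0,1)$ with $(2M+1)\zeta<1/(4Cn)$. Then choose $\delta$ with $\rho\big(((-\zeta b)\oplus_p\zeta)-\delta\big)-\delta>k$. Take $\eta$ and $\sigma$ from Definition 2, with $T$ large.

Let $s_t=\sum_iw_{t,i}$ be the exposure. Divide $(0,1]$ into the *bands* $(2^{-j-1},2^{-j}]$. All assets start *alive*, and returns are chosen as follows.

- If $s_t$ is the first visit to a band that meets $(\eta/2,1]$, every asset pays $-\zeta b$.
- If $s_t$ is visit number $\lceil\beta T\rceil$ to its band, there is a *crash*. A living asset with the largest holding dies. In this period, all dead assets pay $-1$ and all living assets pay $\zeta$.
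- Otherwise, every asset pays $\zeta$.

There are at most $1/\beta<n$ crashes, so some asset survives. It pays $-\zeta b$ in a number of periods that is bounded independently of $T$, and it pays $\zeta$ in all others. For large $T$, we therefore have $X^\sigma-\eta/2\in A$, and (5) applies to $X^\sigma$.

Let $s^*$ be the largest exposure and $\bar s$ the mean exposure. Then $\eta/2<\mathrm E(X^\sigma)^+\le\zeta\bar s$, so $s^*>\eta/2$. The first visit to the band of $s^*$ therefore loses at least $\zeta bs^*/2$, and (5) gives $\bar s\ge s^*/C$.

It follows that $s_t\ge s^*/(2C)$ in at least $T/(2C)$ periods. These exposures lie in at most $d$ bands, so one of those bands has a crash, with $s_t\ge s^*/(4C)$. In that period, the dead assets carry a holding of at least $s_t/n$. The loss is at least $s^*/(4Cn)-\zeta s^*>2M\zeta s^*$, which contradicts (5). ∎

### Theorem 1: (b) implies (c)

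Fix $A=A_k$. If $A=O_\gamma$ for some $\gamma$, take $f_k(x)=x^+-\gamma x^-$. In Steps 1 to 6, we suppose otherwise.

**Step 1: Constructing a utility.** The ratio $\mathrm EX^-/\mathrm EX^+$ is continuous on $\partial A\setminus\{0\}$. By tolerance for rare losses, it is positive somewhere. If it were a constant $1/\gamma$, then $\partial A\subseteq\partial O_\gamma$, and hence $A=O_\gamma$. By connectedness, it therefore takes infinitely many values in some $\mathbb R^N$. So one closed orthant contains points $B_1,B_2,B_3\in\partial A$ with
$$G(B_1)<G(B_2)<G(B_3)<\infty.$$

If $(-M)\oplus_p1\in A$, then $\mathrm E(h1_F)\le1/(M+1)$ for every price $h$ and every event $F$ of probability at most $p$. Enumerate the rationals as $q_1,q_2,\dots$, and fix a small $\epsilon>0$. Choose rationals $p_i>0$ such that
$$(1+|q_i|)\,\mathrm E(h1_F)\le\epsilon2^{-i}\quad\text{for every price }h\text{ whenever }\mathbb P(F)\le p_i.\tag{6}$$
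Taking $h=1$ gives $\sum_ip_i(1+|q_i|)\le\epsilon$.

Let $J_m$ equal $q_i$ with probability $p_i$, for $i\le m$, and follow $B_2+c_m$ with the remaining probability $P_m\ge1-\epsilon$. We choose the constant $c_m$ so that $J_m\in\partial A$. This is possible because every price puts weight at least $1-\epsilon$ on the last block, so $\pi(J_m)$ runs from $-\infty$ to $\infty$ with $c_m$.

Let $g_m(J_m)$ be a supporting price at $J_m$, with $g_m$ nonincreasing, and put $\xi_m=g_m(B_2+c_m)$. By (6),
$$1-\epsilon\le P_m\mathrm E\xi_m\le1,\qquad\big|P_m\mathrm E\big(\xi_m(B_2+c_m)\big)\big|\le\epsilon.\tag{7}$$

We claim that $c_m=O(\epsilon)$, uniformly in $m$. Averaging $J_m$ gives the record $P_m(B_2+c_m)+\sum_{i\le m}p_iq_i$ in the closure of $A$, so $P_mc_m\ge-\epsilon$. For the other direction, apply the price $g_m(J_m)$ to the record that follows $B_2$ on every block. This gives $P_m\mathrm E(\xi_mB_2)\ge-\epsilon\|B_2\|$, and then (7) yields $c_m\le\epsilon(1+\|B_2\|)/(1-\epsilon)$.

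We have $g_m(q_i)\le1/p_i$ for $m\ge i$. Pass to a subsequence along which $c_m\to c$, $\xi_m\to\xi$, and $g_m(q)\to g(q)$ for every rational $q$. Extend $g$ monotonically to $\mathbb R$, and let $f(x)=\int_0^xg$. Then $f$ is finite, concave and nondecreasing. With $X=B_2+c$, monotonicity of $g_m$ gives $\xi\in\partial f(X)$ in every state, where $\partial f$ is the superdifferential.

Both $\xi$ and $X^-$ are nonincreasing functions of $X$, so $\mathrm E(\xi X^-)\ge\mathrm E\xi\,\mathrm EX^-$. This stays away from zero as $\epsilon\to0$. By (7), the ratio $\kappa=\mathrm E(\xi X^+)/\mathrm E(\xi X^-)$ tends to $1$. In particular $f'(0+)>0$, so $f$ is a utility.

Bounding $\xi$ by the slopes of $f$ at $0$ and at $\pm\infty$ gives $\lambda_0\le G(X)/\kappa\le\lambda_\infty$. We fix $\epsilon$ so small that
$$\lambda_0(f)<G(B_3),\qquad\lambda_\infty(f)>G(B_1).\tag{8}$$

Write $V=V_f$ and $R=R_f$. Below, $A'$ denotes an arbitrary acceptance set of $\rho$, and $\pi'$ is its associated function.

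**Step 2: The consequence of separation.** *Let $B\in\partial A'$ have a negative entry, and let $h$ be a supporting price of $A'$ at $B$. If $\mathrm E(hX)<0$, $\xi\in\partial f(X)$ and $\mathrm E(\xi X)>0$, then $\mathrm E(\xi B)\ge0$.*

Suppose that $\mathrm E(\xi B)<0$. Each $\xi(\omega)$ is a convex combination of $g(s)$ and $g(s')$, for rationals $s<X(\omega)<s'$ as close to $X(\omega)$ as we wish. Replicate the states, and split each one between $s$ and $s'$ in approximately these proportions. We obtain a rational-valued record $Y$ such that, for some large $m$, every value of $Y$ is among $q_1,\dots,q_m$ and
$$\mathrm E(hY)<0,\qquad\mathrm E(g_m(Y)Y)>0,\qquad\mathrm E(g_m(Y)B)<0.\tag{9}$$

For a small rational $\theta>0$, we can write $J_m=Y\oplus_\theta H$ in distribution. Since $\mathrm E(g_m(J_m)J_m)=0$, we have $\mathrm E(g_m(H)H)<0$. For all small $t>0$,
$$(Y+t)\oplus_\theta(H+t)\in A,\qquad(B+t)\oplus_\theta B\in A'.$$

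The first membership is clear. If the second failed, that record would lie on $\partial A'$, because it dominates $B\oplus_\theta B$. Take a supporting price that is a nonincreasing function of the record. Since $B\oplus_\theta B$ has nonnegative price, the price vanishes on the first block. That block has a negative entry, so the price is carried by negative entries only. The record then has negative price, which is a contradiction.

Separation now gives $Z=\alpha(Y+t)+\beta(B+t)$, with $\alpha,\beta\ge0$, such that
$$Z\oplus_\theta a_1(H+t)\in A,\qquad Z\oplus_\theta a_2B\in A'.$$
Apply the price $g_m(Y)\oplus_\theta g_m(H)$ to the first record and the price $h\oplus_\theta h$ to the second. For small $t$, the second block contributes at most zero in each case. Hence
$$\mathrm E(g_m(Y)Z)>0,\qquad\mathrm E(hZ)>0.$$
Normalize so that $\alpha+\beta=1$. The last inequality gives $\alpha<t/|\mathrm E(hY)|$, so $Z\to B$ as $t\downarrow0$. Thus $\mathrm E(g_m(Y)B)\ge0$, contrary to (9).

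**Step 3: Boundary points maximize $V$.** *Let $h$ be a supporting price of $A'$ at $B\in\partial A'\cap R$. If $\mathrm E(hX)<0$, then $V(X)\le V(B)$.*

Suppose not. Rescale $X$ so that $\mathrm Ef(X)=V(B)+2e$ with $e>0$, and let $u(\alpha,\beta)=\mathrm Ef(\alpha X+\beta B)$. Since $B+t\in R$ for small $t>0$, we have $u(\alpha,\beta)\to-\infty$ as $\beta\to\infty$, uniformly in $\alpha\in[0,1]$.

Choose $\bar\beta>0$ with $u(\cdot,\bar\beta)<-1$ on $[0,1]$. Choose $\alpha_0\in(0,1)$ with $u\le V(B)+e/2$ on $[0,\alpha_0]\times[0,\bar\beta]$. Finally, choose $e'>0$ with $\bar\beta e'<\min\{e/2,\alpha_0e,1\}$.

Maximize $u-e\alpha+e'\beta$ over $[0,1]\times[0,\bar\beta]$. The value at $(1,0)$ is $V(B)+e$, so a maximizer has $\alpha>\alpha_0$ and $\beta<\bar\beta$. Put $X'=\alpha X+\beta B$. The optimality conditions give $\xi\in\partial f(X')$ with
$$\mathrm E(\xi X)\ge e,\qquad\mathrm E(\xi B)\le-e',$$
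where the second is an equality if $\beta>0$. Hence $\mathrm E(\xi X')\ge\alpha_0e-\bar\beta e'>0$. Since $\mathrm E(hX')<0$, this contradicts Step 2.

**Step 4: $\lambda_0(f)<\lambda_\infty(f)$.** Otherwise $f$ is a multiple of $x^+-\gamma x^-$, and (8) gives $G(B_1)<\gamma<G(B_3)$. Let
$$X=B_3^+-\frac{G(B_3)}{\gamma}B_3^-,$$
so that $\mathrm Ef(X)=0$. A nonincreasing supporting price at $B_3$ is positive on the worst state, so it gives $X$ a negative price. Thus $X$ lies outside the closure of $A$.

The function $\mathrm Ef$ is linear on the orthant containing $B_1$ and $X$. For small $t>0$, let $Y=B_1+t\in A$. For $s\in[0,1)$,
$$\mathrm Ef\big((1-s)Y+sX\big)\le(1-s)\big(\mathrm Ef(B_1)+f'(0-)t\big)<0.$$
The segment from $Y$ to $X$ therefore crosses $\partial A$ at a point of $R$. A supporting price there is positive on $Y$, hence negative on $X$, and hence negative on $X+t'$ for small $t'>0$. But $V(X+t')=\infty$, which contradicts Step 3.

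**Step 5: $V$ is locally constant on $D=\partial A'\cap R$.** Let $Z_0\in D$, and let $V$ be $\Lambda$-Lipschitz on a ball around $Z_0$ inside $R$. Take $Z_1\in D$ close to $Z_0$. Let $Z_s\in D$ be the point obtained from $(1-s)Z_0+sZ_1$ by subtracting a constant. Let $h_s$ be a supporting price at $Z_s$, and put $d_s=\mathrm E(h_s(Z_1-Z_0))$.

Lowering $Z_{s'}$ by slightly more than $\mathrm E(h_sZ_{s'})\ge0$ makes its $h_s$-price negative. By Step 3,
$$V(Z_{s'})\le V(Z_s)+\Lambda\,\mathrm E(h_sZ_{s'}).$$
The same holds with $s$ and $s'$ exchanged. Since $\mathrm Eh_s=\mathrm Eh_{s'}$,
$$\mathrm E(h_sZ_{s'})+\mathrm E(h_{s'}Z_s)=\mathrm E\big((h_s-h_{s'})(Z_{s'}-Z_s)\big)=(s'-s)(d_s-d_{s'}).$$
Summing over a grid of spacing $1/j$ gives $|V(Z_1)-V(Z_0)|\le\Lambda(d_0-d_1)/j$. Now let $j\to\infty$.

**Step 6: From local to global.** *If $A'$ meets $R$, then either $O_{\lambda_0}\subseteq A'$, or $A'=\{V>c\}$ for some $c\in(0,\infty)$.*

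Lowering a point of $A'\cap R$ shows that $D$ is nonempty.

Suppose first that $V$ vanishes somewhere on $D$. By (U1) and Step 4, the zeros of $V$ in $\partial A'\setminus\{0\}$ form a relatively closed set contained in $R$. By Step 5, this set is also relatively open. Connectedness, after replication, shows that $V=0$ on all of $\partial A'$. The convex set $O_{\lambda_0}$ then meets $A'$ and avoids its boundary, so $O_{\lambda_0}\subseteq A'$.

Suppose now that $V>0$ on $D$, and let $c$ be one of its values there. Put
$$U_c=\{X\in R:V(X)>c\},\qquad L_c=\{X\in R:V(X)=c\}.$$

We claim that any $X,Y\in U_c$ are joined by a path in $U_c$ after replication. Rescale them so that $\mathrm Ef>c$ at both. Choose $\gamma<\lambda_\infty$ so that $x^+-\gamma x^-$ has negative mean at both. Take $j$ copies of their common space, and move the copies from $X$ to $Y$ one at a time. Along this path, both expectations stay within $O(1/j)$ of a convex combination of their values at $X$ and $Y$. For large $j$, this proves the claim.

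By (U3), lowering each point of $U_c$ by a constant until $V=c$ defines a continuous map onto $L_c$. Hence any two points of $L_c$ are also joined by a path in $L_c$ after replication.

The set $L_c\cap D$ is closed in $L_c$. It is also open in $L_c$. Indeed, if $X\in L_c$ is near a point of $L_c\cap D$, then Step 5 gives $V(X-\pi'(X))=c$, and (U3) forces $\pi'(X)=0$. We conclude that $L_c\subseteq D$.

If $V$ took two values $c<c'$ on $D$, then lowering a point of $L_{c'}$ to $L_c$ would give two points of $\partial A'$ on one line $X+\mathbb R$. So $D=L_c$, and therefore $A'\cap R=U_c$.

It remains to treat $X\notin R$. Both $A'$ and $\{V>c\}$ are open and monotone, so they agree at $X$ if $X-t\in R$ for every $t>0$. They also both contain every $X>0$.

In the remaining case, $\lambda_\infty<\infty$ and $X=X_0+t$, with $t>0$ and $G(X_0)=\lambda_\infty$. By (U2), $V(X)=\infty$ and $\mathrm Ef(aX_0)\ge0$ for all $a>0$. Choose $Y\in U_c$ and a rational $\theta>0$ with $(1-\theta)\mathrm Ef(Y)>c$. Then
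$$aX_0\oplus_\theta Y\in U_c\subseteq A'\qquad\text{for all }a>0.$$
Dividing by $a$ and letting $a\to\infty$ puts $X_0\oplus_\theta0$ in the closure of $A'$. By averaging, $\theta X_0$ lies there too. Hence $X\in A'$, which completes the step.

Now take $A'=A$. By (8), $B_1\in\partial A\cap R$, so $A$ meets $R$. Also $B_3\in O_{\lambda_0}\setminus A$. Thus $A=\{V>c\}$ for some $c>0$, and $f_k=f/c$ satisfies (3).

**Step 7: Comparing levels.** We first note that
$$O_\gamma\subseteq A_k\quad\Longrightarrow\quad\lambda_\infty(f_k)\le\gamma.\tag{10}$$
Indeed, $O_\gamma$ is closed under $X\mapsto X\oplus_\theta0$, which multiplies $V_{f_k}$ by $\theta$. So $V_{f_k}=\infty$ on $O_\gamma$, and (U3) shows that $O_\gamma$ is disjoint from $R_{f_k}$.

Let $k<l$, so that $A_l\subseteq A_k$. If $A_l=O_\gamma$, then (10) gives (4). Otherwise $A_l$, and hence $A_k$, meets $R_{f_l}$. Apply Step 6 to the utility $f_l$ and the set $A'=A_k$. Its first alternative gives (4), by (10).

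In the second alternative, $A_k=\{V_{f_l}>c\}$. Put $V_1=V_{f_k}$ and $V_2=V_{f_l}/c$. Then $\{V_1>1\}=\{V_2>1\}$, and (U4) gives
$$\theta V_1(X)+(1-\theta)V_1(H)>1\iff\theta V_2(X)+(1-\theta)V_2(H)>1$$
for all $X$, $H$ and rational $\theta\in(0,1)$. Taking $X=0$ shows that $V_1=V_2$ on $A_k$. Next fix $H\in A_k\cap R_{f_l}$, where their common value lies in $(1,\infty)$. Varying $\theta$ shows that $V_1=V_2$ outside $A_k$ as well.

Thus, for every $k<l$, either $\lambda_\infty(f_k)\le\lambda_0(f_l)$, or $V_{f_k}$ and $V_{f_l}$ are proportional. In each class of levels with proportional functionals, replace the utilities by the appropriate multiples of one representative. This preserves (3). It also preserves $\lambda_0$ and $\lambda_\infty$, since (U1) to (U3) determine them from $V_f$. Now (4) holds. ∎

The implication from (c) to (a) is Theorem 4, which is proved below.

### Theorem 2

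Suppose that $\rho$ is attainable, and let $k>0$. For rational $\theta\in(0,k]$, the probability bound gives $1\oplus_\theta0\notin A_k$. By (3), $\theta\sup f_k\le1$. Hence $1<\sup f_k\le1/k$, and so $\lambda_\infty(f_k)=\infty$.

By (4), all $f_k$ with $k>0$ are multiples of one utility $f$ with $\sup f=1$. Thus $A_k=\{V_f>c_k\}$ with $k\le c_k<1$. Put $\phi(v)=\sup\{k\in(0,1):c_k<v\}$. This function has the stated properties, and (1) gives the formula for $\rho$.

Conversely, given $f$ and $\phi$, let $c_k=\inf\{v:\phi(v)>k\}\in[k,1)$. Clearly $\{V_f>c_k\}\subseteq A_k$. If $X\in A_k$, then $V_f(X-\epsilon)$ is positive and at least $c_k$ for some $\epsilon>0$. Either $X-\epsilon\ge0$, in which case $V_f(X)=1$, or (U3) gives $V_f(X)>c_k$. So $A_k=\{V_f>c_k\}$.

Take $f_k=f/c_k$ when $c_k>0$. If $c_0=0$, take $f_0(x)=x^+-\lambda_0(f)x^-$. Then (3) and (4) hold. ∎

### Theorem 3

Let $A=S_\Psi$ be an acceptance set of an attainable CSM. By (3) and (U4), for any $X,Y\in A$ there are $a,b\ge0$ with $a+b=1$ and $aX\oplus_{1/2}bY\in A$. By compactness, the same holds for the closure of $A$, which is $\{e\ge0\}$, where
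$$e(X)=\int_0^1q_X\,d\Psi=\int_0^\infty\big(1-\Psi(F_X(x))\big)\,dx-\int_{-\infty}^0\Psi(F_X(x))\,dx$$
and $F_X$ is the distribution function of $X$.

Let $\alpha=\min\{u:\Psi(u)=1\}$, and suppose that $\Psi$ is not affine on $[0,\alpha]$. Then it is not affine on some $[u,v]$ with rational endpoints $0<u<v<\alpha$. Put
$$X=(\Psi(u)-1)\oplus_u\Psi(u),\qquad Y=(\Psi(v)-1)\oplus_v\Psi(v).$$
Then $e(X)=e(Y)=0$, and concavity of $\Psi$ gives $e(aX\oplus_{1/2}bY)\le0$.

This inequality is strict if, on some interval of $x$, the function $\Psi$ is not affine between $F_{aX}(x)$ and $F_{bY}(x)$. If $a,b>0$, these two values are $u$ and $v$ near zero. If $b=0$, they are $u$ and $1$ just to the right of zero. If $a=0$, they are $0$ and $v$ just to the left of zero. The inequality is therefore always strict, which is a contradiction.

Conversely, for $\alpha<1$ we have $\mathrm{CVaR}_\alpha(X)<0$ if and only if $\mathrm E(t-X)^+<\alpha t$ for some $t>0$. This says that $V_f(X)>1-\alpha$ for $f(x)=\min\{x,1\}$. For $\alpha=1$, use the linear utility. Then (3) and (4) hold. ∎

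### Theorem 4

If $\rho(X^w-\delta)=0$, the portfolio $w$ imposes no requirement. Otherwise, let $k$ be the largest element of $K$ strictly below this value. Then $k\ge\rho(X^w-\delta)-\delta$ and $X^w-\delta/2\in A_k$. It suffices to show that $X^\sigma-\eta\in A_k$. Since $K$ is finite, all constants below can be chosen uniformly in $k$.

**Bounded exposure suffices.** Since $1\in A_k$, we can fix $y>0$ with $f_k(y)>1$. Choose $b$ with $\mathrm Ef_k(b(X^w-\delta/2))>1$. Since $X^w\le1$, we have $b>1/f_k'(0+)$. With $\theta=y/(y+b\delta/2)$,
$$\theta bX^w=\theta\,b(X^w-\delta/2)+(1-\theta)y.$$
Concavity gives $\mathrm Ef_k(\theta bX^w)\ge1+(1-\theta)(f_k(y)-1)$. Here $\theta b\le2y/\delta$, and $1-\theta$ is bounded away from zero. So there are $L,\kappa>0$, independent of $T$ and of the returns, such that
$$\max_{v\in L\cdot W_n}\mathrm Ef_k(X^v)\ge1+\kappa.$$

**Combining the levels.** Let $Y_j$ be the record of the $j$th gradient method, so that $\|Y_j\|\le L$. Let $u_i$ be the utility proportional to $f_k$. Comparing with the best point of $L\cdot W_n$, and with the origin, gives
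$$\mathrm Ef_k(Y_i)\ge1+\kappa-O(T^{-1/2}),\qquad\mathrm Eu_j(Y_j)\ge-O(T^{-1/2})\quad\text{for all }j.$$

The record $X^\sigma$ is a fixed positive multiple of $Y=\sum_jM^{j-i}Y_j$. The terms with $j<i$ have total norm at most $2L/M$. Since $f_k$ is locally Lipschitz, we can fix $M$ so that adding them to $Y_i$ lowers $\mathrm Ef_k$ by at most $\kappa/4$.

For $j>i$, condition (4) gives $\lambda_\infty(f_k)=\lambda_\infty(u_i)\le\lambda_0(u_j)<\infty$. By (U1) and (U2), for all real $x$ and $z$,
$$f_k(x+M^{j-i}z)\ \ge\ f_k(x)+M^{j-i}\,\frac{f_k'(+\infty)}{u_j'(0+)}\,u_j(z).$$
Adding each of these terms therefore lowers $\mathrm Ef_k$ by at most $O(T^{-1/2})$. For large $T$, we obtain $\mathrm Ef_k(Y)\ge1+\kappa/2$.

The entries of $Y$ are bounded independently of $T$. Hence $\mathrm Ef_k(Y-\eta')>1$ for a fixed $\eta'>0$. By (3), $X^\sigma-\eta\in A_k$ for a fixed $\eta>0$. ∎
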